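# The Value of Secrecy in Correlation Robust Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation robust influence maximization, an adversary sees the seed set and then couples edges with known marginals in the least favorable way. We ask what a decision maker gains by drawing the seeds from a secret lottery. The gain in influence is unbounded, so we measure it in reliability. If public seeding guarantees at most $b$ nodes per seed, by what factor $\lambda$ must the failure probabilities grow before secrecy stops helping? In undirected networks, the most a lottery can guarantee per seed falls from unbounded to $O(b)$ as $\lambda$ passes from $0.48\ln b$ to $(0.5+\epsilon)\ln b$. Directed networks have a wide intermediate phase: the answer is $2^{b^{\Theta(1)}}$ for all $C\ln^2 b\le\lambda\le b^{1/30}$. The upper bound comes from a random decomposition of directed graphs that limits every reachable set, with a loss independent of network size. The lower bound comes from networks that hide a large binary tree among a few decoys.

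## 1 Introduction

Campaigns on social networks depend on links that may fail together, through hidden common causes or deliberate interference. A planner who fears interference has a simple defense, which is to conceal where the campaign starts. This paper studies how much that defense is worth.

We use the live-edge framework of [Kempe et al., 2003]. Each edge $e$ of an $n$-node network $G=(V,E)$ is live with probability $p_e$ and fails with probability $q_e=1-p_e$. An undirected edge has one state and transmits both ways. Given the edge states $\tilde{\mathbf c}$, let $R(\tilde{\mathbf c},S)$ count the nodes reachable from a seed set $S$ along live edges, including $S$. For $\lambda\ge1$, let $\Theta_\lambda$ be the set of all joint distributions under which each edge $e$ fails with probability $\min(1,\lambda q_e)$.

For a budget $k\le n$, the correlation robust problem of [Chen et al., 2025] is

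$$D_k:=\max_{|S|\le k}f^{corr}(S),\qquad f^{corr}(S):=\min_{\theta\in\Theta_1}\mathbb E_\theta[R(\tilde{\mathbf c},S)].\tag{Public Seeding}$$

Their worst-case distribution cuts the network at a random distance from $S$, so it uses knowledge of $S$. If the adversary knows only a distribution $\mu$ over sets of at most $k$ seeds, which we call a *lottery*, the problem becomes

$$L_k(\lambda):=\max_\mu\min_{\theta\in\Theta_\lambda}\mathbb E_{S\sim\mu}\mathbb E_\theta[R(\tilde{\mathbf c},S)].\tag{Secret Seeding}$$

By the minimax theorem, $L_k(\lambda)=\min_{\theta\in\Theta_\lambda}\max_{|S|\le k}\mathbb E_\theta[R(\tilde{\mathbf c},S)]$. Hiding the seeds is therefore worth exactly as much as learning the joint distribution before seeding.

Clearly $L_k(1)\ge D_k$, and we will see that the ratio can be linear in $n$. A more informative comparison gives the secret planner a less reliable network. For $b\ge1$, define

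$$\Psi(b,\lambda):=\sup\{L_k(\lambda)/k:\ D_k\le bk\},\tag{Value of Secrecy}$$

where the supremum is over networks, marginals and budgets. We write $\Psi^{und}$ or $\Psi^{dir}$ according to the type of network. A path of edges that never fail shows that $\Psi(b,\lambda)\ge\lfloor b\rfloor$.

### 1.1 Contributions

Our results are as follows, and Table 1 summarizes them.

1. In Section 3 we locate the undirected transition between $0.48\ln b$ and $(0.5+\epsilon)\ln b$. Above it, greedy public seeding is within a constant factor of every lottery.

2. In Section 4.1 we show that $\lambda=O(\ln^2b)$ makes $\Psi^{dir}$ finite, and in fact at most $2^{b^{O(1)}}$. The tool is a decomposition for directed graphs with small out-balls that assumes nothing about in-degrees.

3. In Section 4.2 we show that a bound of this form is unavoidable even when $\lambda$ is a power of $b$. Together with the previous item, this is our main result.

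4. In Section 4.3 we show that directed networks can need a factor $\lambda$ polynomial in $n$ to cancel the advantage of secrecy.

| $\Psi(b,\lambda)$ | Undirected | Directed |
|---|---|---|
| Infinite | $\lambda<\frac13\lfloor\log_2b\rfloor\approx0.481\ln b$ | $\lambda<\frac16\lfloor\log_2b\rfloor$ |
| $2^{b^{\Theta(1)}}$ | – | $C\ln^2b\le\lambda\le b^{1/30}$ |
| $\Theta(b)$ | $\lambda\ge(\frac12+\epsilon)\ln b$ | $\lambda\ge4b$ |

Table 1: The value of secrecy for fixed $\epsilon>0$ and large $b$. Throughout, $C$ denotes a sufficiently large absolute constant.

## 2 Related Work and Preliminaries

Randomized seeding has been studied against a finite list of scenarios [Chen et al., 2017] and against a divergence ball [Staib et al., 2019]. The benefit of randomizing in distributionally robust optimization is the subject of [Delage and Saif, 2022] and, for network interdiction, of [Sadana and Delage, 2020]. We know of no earlier bounds on this benefit for influence under fixed marginals.

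The closest technical work is in graph partitioning. The condition $D_1\le b$ is the spreading-metric constraint that [Lee, 2017], following [Even et al., 1999], uses to split an undirected graph into pieces of size $O(b)$. Lee's rounding loses $O(\log b)$. The order of our undirected upper bound for $k=1$ is thus essentially known, and our additions there are the leading constant and general budgets.

For directed graphs, low-diameter decompositions have polylogarithmic loss [Bernstein et al., 2022], [Bringmann et al., 2025]. They control strongly connected components, and so impose nothing on an acyclic network. Separating all distant ordered pairs does control reachability, but its worst-case loss is at least $\tilde\Omega(n^{1/7})$ [Chuzhoy and Khanna, 2009] and at most $n^{1/3+o(1)}$ [Bodwin and Samborska, 2026]. That lower bound does not answer our question, because our adversary may leave distant pairs connected provided that reachable sets stay small.

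We borrow several ideas. Theorem 2 uses exponential clocks as in [Miller et al., 2013], with a collision formula found in [Moulton and Jiang, 2018]. Proposition 1 adapts the random pivots of [Fineman, 2018] and the random radii of [Cao et al., 2020]. Lemma 2 is an explicit variant, with a weaker exponent, of the Chuzhoy–Khanna construction (see also [Bodwin et al., 2023]). Theorem 5 uses the coordinate-swapping construction of [Alon et al., 2012].

All proofs not given in the text are in the Appendix.

### 2.1 Distances and Deletions

Give edge $e$ the length $q_e$. Let $d$ be the shortest-path distance, and let $B(u,r)=\{v:d(u,v)\le r\}$. Theorem 1 and Corollary 2 of [Chen et al., 2025] give

$$f^{corr}(S)=\sum_{v\in V}[1-d(S,v)]^+.\tag{1}$$

The formula holds for both types of network. A union bound along shortest paths gives one inequality, and cutting at a uniformly random distance from $S$ gives the other.

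A *$\lambda$-deletion* is a random set $F\subseteq E$ with $\mathbb P(e\in F)\le\lambda q_e$ for every $e$. The failed edges under any $\theta\in\Theta_\lambda$ form a $\lambda$-deletion. Conversely, any $\lambda$-deletion becomes a member of $\Theta_\lambda$ once further edges are failed independently at suitable rates, and this only reduces reachability. To bound $L_k(\lambda)$ from above, it therefore suffices to construct a $\lambda$-deletion.

The next lemma turns a bound on $D_k$ into a local condition.

**Lemma 1** *Let $D_k\le bk$ and $\delta\in(0,1)$. There is a set $W$ of at most $bk/\delta$ nodes such that $|B(u,1-\delta)\setminus W|\le b/\delta$ for every $u\in V$.*

## 3 Undirected Networks

**Example 1** *Take $K_{m,m}$ with all $p_e=1/2$. By (1), $D_1=1+m/2$. A live component with $j$ nodes has at most $j^2/4$ edges, and $m^2/2$ edges are live on average. The squared component sizes therefore have expected sum at least $2m^2$. Under every coupling, a uniformly random seed reaches at least $m$ nodes in expectation.*

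On sparse random graphs, a standard edge count gives a much larger gap.

**Theorem 1** *Let $r$ be an integer and $1\le\lambda<r/3$. There are arbitrarily large 3-regular undirected networks with all $q_e=1/r$ such that $D_1\le2^r$ and $L_1(\lambda)=\Omega(n)$, with a constant depending on $r$ and $\lambda$. If $\lambda<r/6$, the same bounds hold when each edge is replaced by two opposite directed edges.*

Taking $r=\lfloor\log_2b\rfloor$ gives the first row of Table 1. An inflation about four percent larger reduces the undirected advantage to a constant factor.

**Theorem 2** *Let $G$ be undirected with $D_k\le bk$, let $\delta\in(0,1/2]$, and let*

$$\lambda\ge\frac{1+6\delta}{2(1-\delta)}\,\ln\frac b{\delta^3}.\tag{2}$$

*There is a $\lambda$-deletion after which, with probability one, every set of $k$ seeds reaches at most $2bk/\delta$ nodes. In particular, $\Psi^{und}(b,\lambda)\le2b/\delta$.*

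Since the bound holds in each realization, it applies even to a planner who sees the live edges before seeding.

The greedy set $S^g_{corr}$ satisfies $f^{corr}(S^g_{corr})\ge(1-1/e)D_k$ [Chen et al., 2025, Corollary 5]. Taking $\delta=1/2$ and $b=D_k/k$ in Theorem 2 gives the following.

**Corollary 1** *In an undirected network, $f^{corr}(S^g_{corr})\ge\frac14(1-1/e)L_k(\lambda)$ for all $\lambda\ge4\ln(8D_k/k)$.*

## 4 Directed Networks

### 4.1 Adversaries That Do Not See the Seeds

The proof of Theorem 2 groups nodes that are close to a common center. In a directed network such a group can be arbitrarily large, because (1) does not limit how many nodes lead to a center. We instead order the nodes into polynomially many classes, each of which contains only short surviving paths.

**Proposition 1** *Let $G$ be directed, let $M\ge2$ be an integer, and suppose that $|B(u,1/2)|\le M$ for all $u$. Put $T=\lceil700\ln M\rceil$. There is a $(6T^2+2)$-deletion after which, with probability one, every simple path has at most $7^TM=M^{O(1)}$ nodes.*

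**Theorem 3** *Let $b\ge2$.*

*(a) If $\lambda\ge C\ln^2b$, then $\Psi^{dir}(b,\lambda)\le2^{b^C}$.*

*(b) If $\lambda\ge4b$, then $\Psi^{dir}(b,\lambda)\le4b$.*

### 4.2 An Exponential Advantage

We next show that the bound in Theorem 3(a) cannot be improved beyond the value of its exponent. The building block is a network in which many distant pairs are hard to separate at once.

**Lemma 2** *For every prime $h$ there is an acyclic network $H$ with $|H|\le66h^8$ nodes and $K=4h^6$ source–sink pairs $(s_i,t_i)$ such that:*

*(a) $d(s_i,t_i)\ge1$ for every $i$;*

*(b) under any $\lambda$-deletion, for $i$ uniform and independent of the deletion, $s_i$ fails to reach $t_i$ with probability at most $16\lambda/h$.*

This alone gives no large advantage, since $s_i$ may be close to many sinks $t_j$ with $j\ne i$. We use those sinks as decoys. Each edge of a hidden binary tree is routed through a pair $(s_i,t_i)$ in a copy of $H$, and all edges on one level of the tree share the same decoys. Formula (1) counts only the decoys and their immediate surroundings, which grow linearly with the depth. The network is symmetric enough that the adversary cannot tell which pair of a copy carries the tree.

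**Theorem 4** *For every integer $m\ge1$ and every $\lambda\ge1$ there is an acyclic network with*

$$D_1\le Cm(\lambda m)^{14}\qquad\text{and}\qquad L_1(\lambda)\ge2^{m-1}.$$

*Consequently, for all large $b$ and all $C\ln^2b\le\lambda\le b^{1/30}$,*

$$2^{b^{1/30}}\le\Psi^{dir}(b,\lambda)\le2^{b^C}.$$

**Remark 1** *Consider deleting edges of least total cost so that every node reaches at most $b$ nodes. The directed version of Lee's relaxation minimizes $\sum_e y_eq_e$ subject to $D_1\le b$, where $y$ is the cost vector. The deletion behind Theorem 3(a) rounds it with cost factor $O(\log^2b)$ and reachable sets of size at most $2^{b^C}$. By Theorem 4 and a separating hyperplane argument, there are instances on which even a cost factor $b^{1/30}$ cannot bring all reachable sets below $2^{b^{1/30}}$.*

### 4.3 Dependence on Network Size

The networks of Theorem 4 are necessarily of size exponential in $m$. They leave open whether an inflation polylogarithmic in $n$ always cancels the advantage of secrecy. It does not.

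**Theorem 5** *There are $\epsilon>0$ and arbitrarily large acyclic networks with $L_1(n^\epsilon)\ge n^\epsilon D_1$.*

A polynomial inflation does suffice. By [Bodwin and Samborska, 2026, Corollary 8], every directed network has an $n^{1/3+o(1)}$-deletion that separates all ordered pairs at distance at least $1/2$. With (1), this gives $L_k(n^{1/3+o(1)})\le2D_k$.

## 5 Conclusions and Extensions

We have measured how much the correlation robust adversary owes to seeing the seeds. In undirected networks, that knowledge is worth a factor of about $\frac12\ln b$ in the failure probabilities. In directed networks it can be worth a power of $b$, and a lottery can keep an advantage exponential in a power of $b$ over a wide range of inflations.

Three gaps remain. The undirected constant lies between $1/(3\ln2)$ and $1/2$. The directed threshold for finiteness lies between orders $\ln b$ and $\ln^2b$. The directed exponents, which we have not optimized, do not match.

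## Appendix

## A Proof for Section 2

**Proof of Lemma 1.** By (1), any $k$ balls of radius $1-\delta$ cover at most $D_k/\delta\le bk/\delta$ nodes. Start with $W=\emptyset$. While some such ball has more than $b/\delta$ nodes outside $W$, add it to $W$. The process stops after fewer than $k$ additions, and the final set has both properties. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

In any 3-regular network with all $q_e=1/r$ and $r\geq 3$, formula (1) gives

$$D_1\le1+\sum_{i=1}^{r-1}3\cdot2^{i-1}(1-i/r)=\tfrac3r(2^r-1)-2\le2^r.$$

Define $\eta>0$ by $\frac32(1-\lambda/r)=1+2\eta$, and choose $\alpha\in(0,1/4]$ with $16e(2\alpha)^\eta\le1/2$. We first find a graph in which every set of $a\le\alpha n$ nodes spans at most $(1+\eta)a$ edges.

For even $n$, give each node three half-edges and match them uniformly at random. Expose the partners of the half-edges of a fixed $a$-set one at a time. There are at most $3a$ steps, and each lands in the set with conditional probability at most $3a/(3n-6a)\le2a/n$. The probability that some set violates the property is therefore at most

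$$\sum_{1\le a\le\alpha n}\binom na8^a(2a/n)^{(1+\eta)a}\le\sum_{1\le a\le\alpha n}\big(16e(2a/n)^\eta\big)^a=o(1).$$

The matching gives a simple graph with probability tending to $e^{-2}$ [Bollobás, 1980], so the required graphs exist.

Under any $\theta\in\Theta_\lambda$, the number of live edges has mean $(1+2\eta)n$ and is at most $3n/2$. It therefore exceeds $(1+\eta)n$ with probability at least $2\eta$. In that event some live component $A$ has more than $(1+\eta)|A|$ edges, so $|A|>\alpha n$. A uniformly random seed thus has expected influence at least $2\eta\alpha^2n$.

In the directed case, distances are unchanged. Apply the same argument, with $2\lambda$ in place of $\lambda$, to the pairs that are live in both directions. Each pair fails to be so with probability at most $2\lambda/r$. ∎

### B.2 Proof of Theorem 2

Let $X_i$ be finitely many independent exponential variables of mean one. For a nonzero vector $w\ge0$, define the label $\ell(w)=\arg\min_iX_i/w_i$.

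**Lemma 3** *For nonzero $w,w'\ge0$:*

*(a) $\mathbb P(\ell(w)\ne\ell(w'))\le\|w-w'\|_1/\|w\|_1$.*

*(b) If $w_i'=w_ie^{\Delta_i}$ with all $|\Delta_i|\le\gamma$, then $\mathbb P(\ell(w)\ne\ell(w'))\le e^{2\gamma}\gamma/2$.*

*Proof.* When $w_i,w_i'>0$, conditioning on $X_i$ gives

$$\mathbb P(\ell(w)=\ell(w')=i)=\Big(\sum_j\max(w_j/w_i,\ w_j'/w_i')\Big)^{-1}.$$

This is at least $\min(w_i,w_i')/\sum_j\max(w_j,w_j')$, and summing over $i$ proves (a).

For (b), put $\pi=w/\|w\|_1$. The displayed probability equals $\pi_i/\big(1+\sum_j\pi_j[e^{\Delta_j-\Delta_i}-1]^+\big)$. Since $1/(1+x)\ge1-x$, the labels differ with probability at most

$$e^{2\gamma}\sum_{i,j}\pi_i\pi_j[\Delta_j-\Delta_i]^+=e^{2\gamma}\int_{-\gamma}^{\gamma}\pi(\Delta\le z)\,\pi(\Delta>z)\,dz\le e^{2\gamma}\gamma/2.\qquad∎$$

**The deletion.** Take $W$ from Lemma 1, and call the nodes of $U=V\setminus W$ *centers*. Put $M=b/\delta$ and $\rho=1-\delta$, and define $\beta$ by $e^{\beta\rho}=M/\delta^2$. Regard each edge as an interval of length $q_e$.

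We use one index for each center and an extra index $0$. At any point $x$ of the network, set

$$\hat w_c(x)=e^{\beta[\rho-d(x,c)]^+}\quad(c\in U),\qquad\hat w_0(x)=Me^{\beta\min(\rho,\,d(x,U))}.$$

Let $w_i(x)=\hat w_i(x)-a_i\ge0$, where $a_c=1$ and $a_0=M$. We claim that

$$\|w(x)\|_1\ge M/\delta.\tag{3}$$

If $d(x,U)\ge\rho$, then $w_0(x)=M(e^{\beta\rho}-1)\ge M/\delta$. Otherwise a nearest center $c$ satisfies $\hat w_c(x)\hat w_0(x)=M^2/\delta^2$. Hence $w_c(x)+w_0(x)\ge2M/\delta-M-1\ge M/\delta$.

Label each point $x$ by $\ell(w(x))$, and delete the edges whose endpoints have different labels.

**Reachable sets.** A center $u$ has $w_0(u)=0$, so its label is a center $c$ with $d(u,c)<\rho$. Each surviving component has a single label, and so contains at most $M$ centers by Lemma 1. Thus $k$ seeds reach at most $|W|+kM\le2bk/\delta$ nodes.

**Deletion probabilities.** Fix $e=\{u,v\}$. If $q_e=0$, its endpoints have the same label. Otherwise divide it into equal pieces of length $\gamma/\beta$, and let $x,x'$ be the ends of one piece. The numbers $\Delta_i=\ln(\hat w_i(x')/\hat w_i(x))$ lie in $[-\gamma,\gamma]$. Setting $w_i''=w_i(x)e^{\Delta_i}$, we have

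$$w_i(x')-w_i''=a_i(e^{\Delta_i}-1).$$

Only the index $0$ and the at most $2M$ centers in $B(u,\rho)\cup B(v,\rho)$ can have $\Delta_i\ne0$. Therefore $\|w(x')-w''\|_1\le3M\gamma e^\gamma$.

Apply Lemma 3(b) to $w(x)$ and $w''$, and Lemma 3(a) with (3) to $w(x')$ and $w''$. The labels of $x$ and $x'$ differ with probability at most $\gamma e^{2\gamma}(\frac12+3\delta)$. Summing over the pieces and letting $\gamma\to0$ shows that $e$ is deleted with probability at most $\beta(\frac12+3\delta)q_e$. By (2), this is at most $\lambda q_e$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

All distances refer to the original graph. Put $\Delta=1/(4T)$ and $\rho_t=1/2-2t\Delta$ for $0\le t\le T$.

After round $t$ we maintain an ordered partition of $V$ in which no surviving edge leads to an earlier class. Each class $P$ is of one of two kinds:

- *finished*: every surviving simple path inside $P$ has at most $M$ nodes;
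- *active with bound $s$*: $|B(u,\rho_t)\cap P|\le s$ for all $u\in P$.

Empty classes are discarded, so every bound is at least one. Initially $V$ is active with bound $M$.

**Round $t$.** Treat each active class $P$, with bound $s$, as follows. Make each of its nodes a *pivot* with probability $1/(4s)$. Draw $r$ uniformly from $[\rho_t+\Delta,\rho_{t-1}]$ and $r'$ uniformly from $[\rho_t,\rho_t+\Delta]$. All these choices are independent.

*Step 1.* Delete an edge $(u,v)$ inside $P$ if some pivot $c\in B(v,\rho_{t-1})\cap P$ satisfies

$$d(v,c)\le r<d(u,c)\qquad\text{or}\qquad d(c,u)\le r<d(c,v).\tag{4}$$

Let $\sigma(u)$ be the set of pivots in $B(u,r)\cap P$. Split $P$, in this order, into:

- $P_1$, where $|\sigma(u)|\ge2$;
- $P_2$, where $\sigma(u)$ is a single pivot $c$ and $d(c,u)>r$;
- $P_3$, where $\sigma(u)$ is a single pivot $c$ and $d(c,u)\le r$;
- $P_4$, where $\sigma(u)=\emptyset$.

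By the first rule in (4), a surviving edge $(u,v)$ inside $P$ has $\sigma(v)\subseteq\sigma(u)$. The second rule then excludes edges from $P_3$ to $P_2$, so the order is respected. All nodes of a surviving path in $P_3$ have the same pivot $c$ and lie in $B(c,1/2)$. Hence $P_3$ is finished.

*Step 2.* For each $Q\in\{P_1,P_2,P_4\}$, call $u\in Q$ *light* if $|B(u,r')\cap Q|\le7s/8$, and *heavy* otherwise. Delete the edges from light to heavy nodes of $Q$. Replace $Q$ by its heavy part, active with bound $s$, followed by its light part, active with bound $7s/8$.

The invariant is preserved, and $P$ has been replaced by at most seven classes.

**Cost of a round.** Condition on the earlier rounds and fix $e=(u,v)$ inside $P$. By the triangle inequality, each condition in (4) confines $r$ to an interval of length at most $q_e$. The expected number of pivots in $B(v,\rho_{t-1})\cap P$ is at most $1/4$. So Step 1 deletes $e$ with probability at most $q_e/(2\Delta)$.

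For Step 2, condition on $Q$. Let $\tau(u)$ be the least radius at which the ball around $u$ contains more than $7s/8$ nodes of $Q$, or $\infty$ if there is none. Then $\tau(u)\le\tau(v)+q_e$, and deletion requires $\tau(v)\le r'<\tau(u)$. This has probability at most $q_e/\Delta$.

One round therefore deletes $e$ with probability at most $6Tq_e$.

**Progress.** We claim that, given the earlier rounds, each $u\in P$ becomes finished or light with probability at least $3/128$. Fix $r$, and let $A=B(u,r)\cap P$ and $a=|A|\le s$. If $a\le7s/8$, the event is certain. Otherwise $A$ contains exactly one pivot with probability

$$\frac a{4s}\Big(1-\frac1{4s}\Big)^{a-1}\ge\frac7{32}\cdot\frac34=\frac{21}{128}.$$

Condition on this event. Then $u\in P_2\cup P_3$, the pivot $c$ is uniform in $A$, and the pivots outside $A$ keep their original distribution.

A node $v\in A$ can lie in $P_2$ only if $d(v,c)\le r<d(c,v)$ or if $\sigma(v)$ contains a pivot outside $A$. The first relation cannot hold for both $(v,c)$ and $(c,v)$, so it holds for at most $a^2/2$ ordered pairs in $A$. The second event has probability at most $1/4$ for each $v$. Hence

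$$\mathbb E|A\cap P_2|\le a/2+a/4\le3s/4.$$

By Markov's inequality, $|A\cap P_2|\le7s/8$ with probability at least $1/7$. In that case $u$ is finished or light, because $r'\le r$. This proves the claim.

**Completion.** Let $s_t(u)$ be the bound of the class of $u$ after round $t$, or zero if that class is finished. This quantity never increases, and the claim gives $\mathbb E s_t(u)\le(1-3/1024)\,\mathbb E s_{t-1}(u)$. Therefore

$$\mathbb P(u\text{ is active after round }T)\le\mathbb E s_T(u)\le Me^{-3T/1024}\le1/M.$$

Finally, delete every edge with $q_e>1/(2M)$ whose tail is still active. Such an edge is deleted at this stage with probability at most $1/M<2q_e$. A surviving simple path inside an active class now has at most $M$ nodes, since otherwise its first $M+1$ nodes would lie in one ball of radius $1/2$.

The total deletion probability is at most $(6T^2+2)q_e$. A surviving simple path visits at most $7^T$ classes, in order, and has at most $M$ nodes in each. ∎

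### C.2 Proof of Theorem 3

Take $W$ from Lemma 1 with $\delta=1/2$. Then $|W|\le2bk$, and $|B(u,1/2)\setminus W|\le2b$ for all $u$.

(a) Apply Proposition 1 to $G-W$ with $M=\lceil2b\rceil$. Also delete all edges of $G$ with $q_e>1/2$. The result is a $(6T^2+4)$-deletion, and $6T^2+4=O(\ln^2b)$.

Every node now has at most $M$ out-neighbors outside $W$. Within $G-W$, a node therefore reaches at most $M^{7^TM}$ nodes. Any influenced node outside $W$ is reached within $G-W$ from a seed or from an out-neighbor of $W$. So $k$ seeds always reach at most

$$|W|+(k+M|W|)\,M^{7^TM}\le k\,2^{b^C}$$

nodes.

(b) Draw $r$ uniformly from $[0,1/2]$. Delete $e=(u,v)$ if $d(v,c)\le r<d(u,c)$ for some $c\notin W$. At most $2b$ nodes $c$ are relevant, and each causes deletion with probability at most $2q_e$. This is therefore a $4b$-deletion.

If $u$ still reaches $c\notin W$, induction backwards along the path gives $d(u,c)\le r$. Hence $k$ seeds reach at most $|W|+2bk\le4bk$ nodes. ∎

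### C.3 Proof of Lemma 2

**Construction.** Write $[j]=\{1,\dots,j\}$. A *site* is a point of $[2h]\times[4h^2]\times[4h^3]$, so there are $32h^6$ sites. At each site place one *gate* for each $x\in\mathbb F_h^2$. A gate is an edge of length $1/h$ from its own entrance node to its own exit node. All other edges will have length zero, so they are never deleted.

For a *slope* $a\in\{0,\dots,h-1\}$, put $v_a=(1,a,a^2)$. The *$a$-rank* of gate $x$ is $x_2-ax_1$, reduced modulo $h$ to $\{0,\dots,h-1\}$.

A *track* is a pair $i=(a,z)$ with $z\in\{0\}\times[2h^2]\times[2h^3]$. Its sites are $z+gv_a$ for $g\in[2h]$, in that order. There are $K=4h^6$ tracks, and a site lies on at most one track of each slope. For each track $i=(a,z)$, add nodes $s_i,t_i$ and the following edges, using $a$-ranks and only gates on that track:

- from $s_i$ to the entrance of every gate of rank $0$;
- from the exit of every gate of rank $j<h-1$ to the entrance of every gate of rank $j+1$ at any later site;
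- from the exit of every gate of rank $h-1$ to $t_i$.

The network is acyclic and has $64h^8+8h^6\le66h^8$ nodes.

**Part (a).** Let track $i$ have slope $a$. An $s_i$–$t_i$ path moves between sites by steps $g_jv_{a_j}$ with $g_j>0$, and these steps sum to a multiple of $v_a$. The linear map $y\mapsto a^2y_1-2ay_2+y_3$ sends $v_{a'}$ to $(a-a')^2$. Hence $\sum_jg_j(a-a_j)^2=0$, and every step has slope $a$. Each step then raises the $a$-rank by one, so the path crosses exactly $h$ gates and has length one.

**Part (b).** Say that a site *blocks* slope $a$ if all its gates of some $a$-rank are deleted. These gates form a line in $\mathbb F_h^2$, and lines of different slopes meet in one point. By the usual count for planar Kakeya sets, a site that blocks $j\le h$ slopes has at least $jh-\binom j2\ge jh/2$ deleted gates.

The expected number of deleted gates at a site is at most $\lambda h$, so a site blocks at most $2\lambda$ slopes on average. The expected number of blocking site–slope pairs is thus at most $64\lambda h^6$.

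If $h$ sites of track $i$ do not block its slope, choose surviving gates of ranks $0,\dots,h-1$ at those sites in order. They connect $s_i$ to $t_i$. Each disconnected track therefore accounts for more than $h$ blocking pairs, and different tracks account for different pairs. The expected number of disconnected tracks is at most $64\lambda h^5=16\lambda K/h$. ∎

### C.4 Proof of Theorem 4

**Construction.** Choose a prime $h\in[32\lambda m,64\lambda m]$, and take $H$ and $K$ from Lemma 2. Let $X=\{0,1\}^m$. A *key* is a list of $K$ strings with one position left blank, that is,

$$\kappa=\big(i,(x_j)_{j\ne i}\big),\qquad i\in[K],\quad x_j\in X.$$

Write $\kappa[x]\in X^K$ for the list obtained by putting $x$ in the blank. The network has the following parts, and all edges outside the copies of $H$ have length zero.

1. For $0\le\ell\le m$, there is a *hub* $(\kappa_1,\dots,\kappa_\ell;x)$ of level $\ell$ for every sequence of $\ell$ keys and every $x\in X$.
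2. For $1\le\ell\le m$, there is a level-$\ell$ copy $H(\kappa_1,\dots,\kappa_{\ell-1};\mathbf x)$ of $H$ for every sequence of $\ell-1$ keys and every $\mathbf x\in X^K$. Its sink $t_j$ has an edge to the hub $(\kappa_1,\dots,\kappa_{\ell-1};x_j)$.
3. A hub $(\kappa_1,\dots,\kappa_\ell;x)$ with $\ell\ge1$ has two outgoing edges. Let $i$ be the blank position of $\kappa_\ell$. The edges enter $s_i$ in the copies $H(\kappa_1,\dots,\kappa_{\ell-1};\kappa_\ell[x'])$, where $x'$ is either $x$ or $x$ with its $\ell$th bit flipped.

This network is acyclic.

**Public seeding.** Consider a path of length less than one from a hub $(\kappa_1,\dots,\kappa_\ell;x)$ to a hub of level $\ell-1$. It enters a copy at $s_i$, where $i$ is the blank of $\kappa_\ell$. By Lemma 2(a), it leaves through some $t_j$ with $j\ne i$. It therefore ends at $(\kappa_1,\dots,\kappa_{\ell-1};x_j)$, where $x_j$ is listed in $\kappa_\ell$. This set of at most $K-1$ possible endpoints does not depend on $x$.

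A node inside a copy leads first to at most $K$ hubs, all with the same keys. By induction on the level, paths of length less than one from any fixed node meet at most $K$ hubs and $2K$ copies on each level. By (1),

$$D_1\le(m+1)K+2mK|H|\le792\,mh^{14}\le Cm(\lambda m)^{14}.$$

**Secret seeding.** Seed a uniformly random hub $(\kappa_1,\dots,\kappa_m;x)$ of level $m$, and fix any $\theta\in\Theta_\lambda$. For the analysis, draw an independent uniform $y\in X$. Let $x^{(\ell)}$ agree with $x$ in its first $\ell$ bits and with $y$ in the others. Put $u_\ell=(\kappa_1,\dots,\kappa_\ell;x^{(\ell)})$. Then $u_m$ is the seed, and $u_0$ is the level-zero hub $y$.

Let $i_\ell$ be the blank of $\kappa_\ell$, and let

$$H_\ell=H\big(\kappa_1,\dots,\kappa_{\ell-1};\kappa_\ell[x^{(\ell-1)}]\big).$$

The strings $x^{(\ell)}$ and $x^{(\ell-1)}$ differ at most in bit $\ell$. So $u_\ell$ has an edge to the source $s_{i_\ell}$ of $H_\ell$, and the sink $t_{i_\ell}$ of $H_\ell$ has an edge to $u_{\ell-1}$.

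The string $x^{(\ell-1)}$ is uniform and independent of all the keys. Given $i_\ell$ and $\kappa_1,\dots,\kappa_{\ell-1}$, the list $\kappa_\ell[x^{(\ell-1)}]$ is therefore uniform on $X^K$. It follows that $i_\ell$ is uniform and independent of $H_\ell$. The edge states are independent of both.

Condition on $H_\ell$ and apply Lemma 2(b) to the failed edges in that copy. This shows that $u_\ell$ fails to reach $u_{\ell-1}$ with probability at most $16\lambda/h\le1/(2m)$. By a union bound over the levels, the seed reaches $u_0$ with probability at least $1/2$. Since $u_0$ is an independent uniform choice among $2^m$ hubs, $L_1(\lambda)\ge2^{m-1}$.

For the final assertion, take $m=\lceil b^{1/30}\rceil+1$. If $\lambda\le b^{1/30}$, then $D_1=O(b^{29/30})$, which is at most $b$ for large $b$. The upper bound is Theorem 3(a). ∎

### C.5 Proof of Theorem 5

**Construction.** Take $H$ and $K$ from Lemma 2 for a large prime $h$, and let $\nu=\lceil16\ln K\rceil$. Choose $w_1,\dots,w_K\in\{0,1\}^\nu$ at pairwise Hamming distance at least $\nu/4$. Such words exist because, by Hoeffding's inequality, a random pair fails with probability at most $e^{-\nu/8}\le K^{-2}$.

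Put $X=[256]^\nu$, $N=|X|=2^{8\nu}$ and $A=KN|H|$. For each string in $X$, create a *sender* node and a *receiver*, the latter being a directed path of $A$ nodes. For each pair $(z^0,z^1)\in X^2$, create a copy of $H$. All edges outside the copies have length zero.

For each copy and each $i\in[K]$, obtain $(x,y)$ from $(z^0,z^1)$ by exchanging the entries of the two strings wherever $w_i$ is one. Join sender $x$ to $s_i$, and join $t_i$ to the start of receiver $y$. For fixed $i$, this defines a bijection between copies and pairs $(x,y)$. The network is acyclic and has $n=N+N^2|H|+NA=h^{O(1)}$ nodes.

**Public seeding.** A sender leads to at most $KN$ copies, which together have at most $A$ nodes. Within a copy, the $i$th sender and the $j$th receiver agree wherever $w_i$ and $w_j$ differ. By Lemma 2(a), every receiver at distance less than one from sender $x$ thus agrees with $x$ in at least $\nu/4$ coordinates. There are at most $2^\nu256^{3\nu/4}=N^{7/8}$ such receivers. Any other node reaches at most one copy and $K\le N^{7/8}$ receivers. By (1), $D_1\le3N^{7/8}A$.

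**Secret seeding.** Let $\lambda=h/32$, and draw a sender $x$, a receiver $y$ and an index $i$ independently and uniformly. The copy they determine is uniform and independent of $i$. By Lemma 2(b), under any $\theta\in\Theta_\lambda$, sender $x$ reaches receiver $y$ with probability at least $1/2$. Seeding a uniformly random sender therefore gives

$$L_1(h/32)\ge NA/2\ge(2^\nu/6)\,D_1\ge hD_1.$$

Since $n=h^{O(1)}$ and $L_1$ is nonincreasing in $\lambda$, the theorem follows. ∎
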